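# Bit-Level List Decoding Radius of Reed-Solomon Codes over Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst case bit erasures in long $(N,K)$ Reed-Solomon (RS) codes over $GF(2^m)$, with arbitrary evaluation points and column multipliers. Symbols are expanded in a generic basis, a condition met by all but an exponentially small (in $m$) fraction of bases. Radii are stated up to $\varepsilon N$, for any fixed $\varepsilon>0$. At rates strictly between $1/4$ and $1/2$, we show that $4(N-K)$ bit erasures can be list decoded in polynomial time, whereas algebraic soft decoding (ASD) guarantees $3N-4K$. For RS coded $2^u$-ary modulation, the radius increases from $(N-K)/(1-2^{-u})$ to $(N-K)/(1-2^{-\lceil u/2\rceil})$ erased signals. Both radii are optimal over the class of generalized RS codes, the second at rates above $2^{-\lceil u/2\rceil}$. We also enlarge the bit-level radius at rates below $1/4$. At rates above $1/2$, where the ASD bit-level radius is already optimal for this class, we bound the growth of the list beyond it from both sides.

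## I. Introduction

Reed-Solomon (RS) codes over $GF(2^m)$ are usually sent over channels whose alphabet is much smaller than the field. An erasure then removes only part of a symbol. It is natural to ask how many such erasures, placed by an adversary, still allow all consistent codewords to be listed in polynomial time.

Jiang and Narayanan [1], [2] answered this question for the algebraic soft decoding (ASD) algorithm of Koetter and Vardy [3]. Let $R=K/N$. Up to lower order terms, their bit-level radius is $2(N-K)$ for $R\ge 1/2$ and $3N-4K$ for $1/4\le R\le 1/2$. In general it is
$$e_{\rm ASD}=(s+2)N-2^{s+1}K,\qquad 2^{-s-1}\le R\le 2^{-s}. \tag{1}$$
Hu [4] recently gave faster algorithms for up to $\ell$ erased bits per symbol when $N>2^\ell(K-1)$, which is inside the ASD region. RS codes over prime fields are now known to be list decodable up to capacity [5], [6]. However, these results do not extend to $GF(2^m)$, where full length codes can have superpolynomial lists just beyond the Johnson radius [7], [8]. Guruswami and Rudra [9] had earlier used subfield subcodes to show the corresponding limitation for list recovery. Results for generic evaluation points, such as [10], do not apply to a prescribed code. Hattori, McEliece and Solomon [11] computed the dimension of subspace subcodes of cyclic RS codes. Their formula gives the list size when the same bits are erased in every symbol, but does not cover arbitrary patterns.

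In this paper, we bound the list size for arbitrary patterns of $O(N)$ erasures and every generalized RS (GRS) code, assuming that the basis is generic. For $1/4<R<1/2$, the radius grows to $4(N-K)$, one more erasure per symbol than (1). For $2^{-s-1}<R<2^{-s}$ with $s\geq2$, it grows to $(2s+1)(N-K)$. We then show that, as guarantees for all GRS codes, the first radius is optimal and the second is within a factor $8/7$ of optimal. For $R>1/2$ the radius (1) is optimal in the same sense, and we study the list size beyond it. Finally, the analysis is applied to RS coded modulation, where it improves on [1] at high rates as well. All results are asymptotic in $N$ and allow a loss of $\varepsilon N$ in the radius.

## II. Performance Analysis of List Decoding over BEC

Let $F=GF(2^m)$. A GRS code consists of the words $(v_xf(x))_{x\in D}$ with $\deg f<K$, where $D\subseteq F$, $|D|=N$, and the multipliers $v_x$ are nonzero. Its redundancy is $r=N-K$. We use the standard fact that its dual is a GRS code of dimension $r$ on the same points. Each symbol is sent over the binary erasure channel (BEC) as its $m$ coordinates in a basis $\beta_1,\dots,\beta_m$ of $F$ over $GF(2)$.

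Let $J_x$ be the set of erased positions in symbol $x$. Following [1], we call $|J_x|$ the type of the symbol. Let $n_w$ be the number of symbols of type greater than $w$, and let $e$ be the number of erased bits. Then
$$N\ge n_0\ge n_1\ge\cdots,\qquad e=\sum_{w\ge0}n_w,\qquad n_w\le \frac{e}{w+1}. \tag{2}$$

The codewords that are zero on all unerased bits form a binary vector space. We denote its dimension by $\Delta$. The decoding list is a coset of this space, so Gaussian elimination produces it in time $2^\Delta\,{\rm poly}(N,m)$. Thus $\Delta=O(\log N)$ gives polynomial time list decoding, and our task is to bound $\Delta$.

Logarithms are binary and $N\to\infty$. Implied constants depend only on the parameters declared fixed. They do not depend on $m$, the code, the basis or the pattern.

We call the basis *$g$-generic* if every square submatrix of order at most $g$ of the matrix
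$$\big(\beta_j^{2^i}\big)_{i\in\mathbb Z/m\mathbb Z,\ 1\le j\le m}$$
is nonsingular. Ranks of such submatrices also govern the formula of [11]. For fixed $g$, the condition can be tested in time polynomial in $m$. Square submatrices with consecutive rows are nonsingular in every basis, by Moore's determinant criterion [12].

**Lemma 1.** *Fix $g$. The fraction of bases that are not $g$-generic is $O(m^{2g+1}2^{-m/g})$. The same holds among the polynomial bases $1,\theta,\dots,\theta^{m-1}$. If $m$ is prime, every basis is $2$-generic.*

*Proof.* There are $O(m^{2g})$ minors to consider. Squaring a minor shifts its row set cyclically. The row set has a cyclic gap of at least $m/g$, so we may assume that it lies in $[0,m-m/g]$.

The minor is then a nonzero polynomial in the $\beta_j$ of degree less than $2^{m-m/g+1}$. By the Schwartz-Zippel lemma, it vanishes on at most a fraction $2^{1-m/g}$ of $F^m$. More than a quarter of all $m$-tuples are bases, which gives the first claim.

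For $\beta_j=\theta^{j-1}$, the minor is a polynomial in $\theta$ of degree less than $m2^{m-m/g+1}$. It is nonzero, because matching rows and columns in increasing order gives the unique term of highest degree. At least half of all $\theta$ generate $F$, which gives the second claim.

Finally, a vanishing minor of order two means that $\gamma^{2^i}=\gamma^{2^{i'}}$ for a ratio $\gamma$ of distinct basis elements and some $i\not\equiv i'\pmod m$. For prime $m$ this forces $\gamma\in GF(2)$, which is impossible. ∎

Our main tool is a splitting of vector spaces. For a subspace $B$ and a linear map $M$ of the ambient space, put
$$B^0=B+MB,\qquad B^1=\{c\in B: Mc\in B\}.$$
The map $(c',c)\mapsto c'+Mc$ sends $B\times B$ onto $B^0$, and its kernel is isomorphic to $B^1$. Hence
$$\dim B=\tfrac12\left(\dim B^0+\dim B^1\right). \tag{3}$$
We will iterate (3), in analogy with the conservation of capacity in Arıkan's channel polarization [13].

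We first describe what splitting does to parity checks. Let $z$ be an injective map from the coordinates to $F$. We say that an $F$-linear space $B$ *has $\rho$ checks with locators $z$* if there are nonzero $u_x$ such that
$$\sum_x u_xc_xz(x)^a=0\qquad\text{for all } c\in B \text{ and all integers } 0\le a<\rho .$$
Here $0^0=1$, and the condition is empty if $\rho\le0$.

**Lemma 2.** *Let $B$ be supported on a set of at most $n$ coordinates. Let $z$ be injective, and let $M$ multiply coordinate $x$ by $z(x)$.*

*(a) If $B$ has at least $n$ checks, then $B=0$.*

*(b) If $B$ has $\rho$ checks with locators $z^2$, then $B^0$ has $2\rho-n$ checks and $B^1$ has $2\rho$ checks, both with locators $z$.*

*(c) If $B$ has $\rho$ checks with locators $y$, and $z=y^j$ for an integer $j\ge1$, then $B^0$ and $B^1$ have $\rho-j$ checks with locators $y$.*

*Proof.* Part (a) is the nonsingularity of Vandermonde matrices. For (c), check $a$ on $Mc$ is check $a+j$ on $c$.

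For (b), let $c\in B^1$. The checks on $c$ give the even powers of $z$ below $2\rho$, and the checks on $Mc$ give the odd ones.

To treat $B^0$, let $n'\le n$ be the size of the support of $B$. We may assume $0<\rho<n'$, since otherwise the claim is empty or $B=0$. By GRS duality, there are nonzero $u'_x$ such that, on the support, every word of $B$ has the form $u'_xf(z(x)^2)$ with $\deg f<n'-\rho$. Every word of $B^0$ therefore has the form $u'_xf(z(x))$ with $\deg f<2(n'-\rho)$. By duality again, $B^0$ has $2\rho-n'\ge2\rho-n$ checks. ∎

We now attach a tree of spaces to an erasure pattern. Fix $C\ge1$ and $0<\varepsilon<1$, and suppose that $e\le CN$ and $r\ge\varepsilon N$. Let $L=\lceil 2C/\varepsilon\rceil$, and let $k$ be the largest integer with $2^{k+L}\le\varepsilon N/2$. For large $N$ we have $k\geq 1$ and $k+L<\log N\le m$. Put
$$r'=r-\lfloor e/L\rfloor-2^{k+L}\ \ge\ r-\varepsilon N. \tag{4}$$

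Puncture all symbols of type greater than $L$. There are at most $\lfloor e/L\rfloor\le r$ of them, so puncturing is injective on the code. The punctured code has $r-\lfloor e/L\rfloor$ checks with locators $x$.

Write each codeword that is zero on the unerased bits as a binary vector $c=(c_{x,j})$, where $x$ ranges over the remaining symbols and $j\in J_x$. Let $A$ be the $F$-linear span of these vectors. Rank is unchanged by field extension, so $\dim_FA=\Delta$.

Write $\alpha^{2^{-i}}$ for the unique $2^i$-th root of $\alpha\in F$. For $i\ge0$ define
$$z_i(x)=x^{2^{-i}},\qquad \pi_i(c)_x=\sum_{j\in J_x}\beta_j^{2^{-i}}c_{x,j}.$$
We call the $F$-linear map $\pi_i$ *component $i$*. For a binary generator $c$ of $A$, the word $\pi_0(c)$ lies in the punctured code, and $\pi_i(c)$ is its entrywise $2^i$-th root. Consequently, $\pi_i(A)$ has $r-\lfloor e/L\rfloor$ checks with locators $z_i$.

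Let $M_\tau$ multiply $c_{x,j}$ by $z_\tau(x)$. For a binary word $b$ of length $|b|\le k$, let $A^b$ be obtained from $A$ by successive splittings, using the map $M_\tau$ and the branch $b_\tau$ at step $\tau$. Each $M_\tau$ only scales symbols. Hence the support never grows along a path, and a component that vanishes at a node vanishes at all its descendants.

A word $b$ of length $k$ *survives* if $A^b\ne0$. Every leaf has dimension at most $e$, and $e2^{-k}\le C2^{L+2}/\varepsilon$. Thus (3) gives
$$\Delta=2^{-k}\sum_{|b|=k}\dim A^b=O(\text{number of surviving words}). \tag{5}$$

The next lemma shows when a word cannot survive. We write $b|i$ for the prefix of length $i$, and $0.b_1b_2\cdots b_a$ for $\sum_\tau b_\tau2^{-\tau}$.

**Lemma 3.** *Let $b$ be a word of length $p\le k$.*

*(a) Let $0\le i\le p$, and let $A^{b|i}$ be supported on at most $n$ symbols, where $n\ge1$. Then $\pi_i(A^b)$ has*
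$$n-2^{p-i}\big(n-r'-n\cdot 0.b_{i+1}\cdots b_p\big) \tag{6}$$
*checks with locators $z_p$. In particular, component $i$ vanishes on $A^b$ if $0.b_{i+1}\cdots b_p\ge1-r'/n$.*

*(b) If the basis is $g$-generic and $w\le g$ of the components $0,\dots,k$ vanish on $A^b$, then $A^b$ is supported on at most $n_w$ symbols.*

*(c) If $A^b$ is supported on at most $r'$ symbols, then $A^b=0$.*

*Proof.* The maps $\pi_i$ commute with the scaling of symbols. So $\pi_i(B^0)=(\pi_iB)^0$ and $\pi_i(B^1)\subseteq(\pi_iB)^1$, and Lemma 2 applies to each component.

For $\tau\le i$ we have $z_\tau=z_i^{2^{i-\tau}}$. By Lemma 2(c), the steps $\tau\le i$ together cost component $i$ fewer than $2^i$ checks. By (4),
$$\pi_i(A^b)\text{ has } r' \text{ checks with locators } z_i\quad\text{whenever } |b|\le i<k+L. \tag{7}$$

For (a), apply (7) to $b|i$. At each later step we have $z_{\tau-1}=z_\tau^2$, so Lemma 2(b) applies. If the number of checks is $\rho$, that step replaces $n-\rho$ by $2(n-\rho)-nb_\tau$. This gives (6), and the last assertion follows from Lemma 2(a).

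For (b), take a symbol $x$ of type $\ell\le w$. Any $\ell$ of the vanishing components give a homogeneous system in the $\ell$ unknowns $c_{x,j}$. Their indices are distinct modulo $m$, so the system is nonsingular. Hence only symbols of type greater than $w$ can be in the support.

For (c), components $p,\dots,p+L-1$ vanish by (7) and Lemma 2(a). They are consecutive, and every remaining symbol has type at most $L$. Moore's criterion then gives $c_{x,j}=0$ for all $x,j$. ∎

**Lemma 4.** *Fix $g,\sigma\ge0$ and $t\ge1$. There are $O(k^{t-1})$ binary words of length $k$ with at most $g$ ones and fewer than $t$ occurrences of $0^\sigma1$.*

*Proof.* A word is determined by the lengths of the zero runs directly before its ones. At most $t-1$ of these lengths are $\sigma$ or more, and each has at most $k$ values. The count is therefore at most $(g+1)(\sigma+1)^gk^{t-1}$. ∎

These lemmas yield a decoding region in terms of the symbol types.

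**Lemma 5.** *Fix integers $s,t\ge1$, and fix $C\geq1$ and $0<\varepsilon<1$. Suppose that the basis is $st$-generic, that $e\le CN$, and that*
$$(1-2^{-s})\,n_0\le r-\varepsilon N,\qquad n_{st}\le r-\varepsilon N .$$
*Then $\Delta=O((\log N)^{t-1})$.*

*Proof.* We may assume $n_0\ge1$. By (4), we have $2^{-s}\ge1-r'/n_0$ and $n_{st}\le r'$. By Lemma 3(b) and (c), fewer than $st$ of the components $0,\dots,k$ vanish at a surviving leaf.

Apply Lemma 3(a) with $n=n_0$. If $b_p=1$, then every component $i\ge0$ with $p-s\le i<p$ vanishes on $A^{b|p}$. In particular component $p-1$ vanishes, so a surviving word has fewer than $st$ ones.

Occurrences of $0^{s-1}1$ do not overlap, so each of them accounts for $s$ vanishing components of its own. A surviving word therefore has fewer than $t$ such occurrences. Lemma 4 and (5) complete the proof. ∎

We can now state the bit-level radius. Part (b) uses, in addition, the fact that the support shrinks along a path.

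**Theorem 1.** *Fix integers $s,t\ge1$ and $\varepsilon>0$. Consider any GRS code over $GF(2^m)$ with $K\le(2^{-s}-\varepsilon)N$. Every pattern of $e$ bit erasures has $\Delta=O((\log N)^{t-1})$ in each of the following cases.*

*(a) The basis is $st$-generic and $e\le(st+1)(N-K-\varepsilon N)$.*

*(b) $s=1$, $t\ge2$, the basis is $(2t-1)$-generic, and $e\le\frac43(t+1)(N-K-\varepsilon N)$.*

*Proof.* The rate condition says that $r-\varepsilon N\ge(1-2^{-s})N$. Part (a) thus follows from (2) and Lemma 5.

For (b), build the tree with $C=\frac43(t+1)$. We have $r'\ge N/2$ and $e\le\frac43(t+1)r'\le2tr'$. Hence $n_{2t-1}\le r'$ by (2).

Let $b$ be a surviving word. By Lemma 3(b) and (c), at most $2t-2$ of the components $0,\dots,k$ vanish on $A^b$. By Lemma 3(a) with $n=N$, component $p-1$ vanishes on $A^{b|p}$ whenever $b_p=1$. So $b$ has at most $2t-2$ ones. By Lemma 4 and (5), it suffices to show that $b$ has fewer than $t$ occurrences of $01$.

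Suppose that occurrences of $01$ end at $p_1<\dots<p_t$. Then $p_1\ge2$ and $p_{a+1}\ge p_a+2$. Assign component $p_a-1$ to occurrence $a$. Assign component $p_a-2$ to it as well if that component vanishes on $A^{b|p_a}$. All assigned components are distinct and vanish on $A^b$. Their number $W$ therefore satisfies $W\le2t-2$, and Lemma 3(b) and (c) give
$$n_W>r'. \tag{8}$$

Since $W\le 2t-2$, at least two occurrences receive only one component. Let $a\ge2$ be the last of them, and let $w$ be the number of components assigned to occurrences $1,\dots,a-1$. Then
$$w\ge a-1\ge1,\qquad W=w+1+2(t-a).$$

By Lemma 3(b), $A^{b|(p_a-2)}$ is supported on at most $n_w$ symbols, and $A^{b|p_a}$ on at most $n_{w+1}$. Formula (6) for the two bits $01$ shows that $\pi_{p_a-2}(A^{b|p_a})$ has $4r'-2n_w$ checks. This space is nonzero by the choice of $a$. Lemma 2(a) now gives
$$2n_w+n_{w+1}>4r',\qquad\text{and hence}\qquad n_w>\tfrac43r'. \tag{9}$$
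Combining (2), (8) and (9), we obtain
$$
\begin{aligned}
e\ \ge\ \sum_{j=0}^Wn_j\ &\ge\ (w-1)n_w+(2n_w+n_{w+1})+2(t-a)r'\\
&>\ \tfrac43r'\,(w+2+t-a)\ \ge\ \tfrac43(t+1)r'.
\end{aligned}
$$
This contradicts the bound on $e$. ∎

**Corollary 1.** *Fix $s\geq1$ and $\varepsilon>0$. Every GRS code over $GF(2^m)$ can be list decoded in time ${\rm poly}(N,m)$, with list size $N^{O(1)}$, from any pattern of at most*

- *$4(N-K-\varepsilon N)$ bit erasures, if $R\le\frac12-\varepsilon$ and the basis is $3$-generic;*
- *$(2s+1)(N-K-\varepsilon N)$ bit erasures, if $R\le2^{-s}-\varepsilon$ and the basis is $2s$-generic;*
- *$3(N-K-\varepsilon N)$ bit erasures in every basis, if $R\le\frac12-\varepsilon$ and $m$ is prime.*

*Proof.* Take $t=2$ in Theorem 1. For the last case, use part (a) with $s=1$ and Lemma 1. ∎

Ignoring $\varepsilon$, the gain over (1) is $N$ erasures for $1/4<R<1/2$. For $2^{-s-1}<R<2^{-s}$ with $s\ge2$, it is $(s-1)N+(2^{s+1}-2s-1)K$. Larger values of $t$ give more. At any fixed rate below $1/2$ and for any fixed $C$, in almost every basis, $CN$ erasures leave a list of only quasi-polynomial size.

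Some condition on the basis is necessary. Let $m$ be even and $\beta_1/\beta_2\in GF(4)$, and erase bits 1 and 2 of every symbol of the RS code of length $N=2^m$. For $1/3<R<1/2$, the $GF(4)$-valued polynomials of [9] give $\Delta\ge\sqrt N$, although $e=2N<4(N-K)$.

## III. Performance Limits of List Decoding over BEC

In this section, we construct patterns with large lists. As in [9] and [7], they come from low degree polynomials with few values. The following lemma moves such examples to higher rates.

**Lemma 6.** *Let $S\subseteq F$ and $K_0<|S|\le N\le2^m$. There is a GRS code of length $N$ and redundancy $|S|-K_0$ that contains, for every $f$ with $\deg f<K_0$, the word equal to $f$ on $S$ and to zero elsewhere.*

*Proof.* Choose $D\supseteq S$ of size $N$ and put $Z(X)=\prod_{x\in D\setminus S}(X-x)$. Let $v_x=1/Z(x)$ on $S$ and $v_x=1$ elsewhere. The message $Zf$ has degree less than $N-|S|+K_0$ and gives the required word. ∎

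**Theorem 2.** *Fix integers $s\ge0$ and $t\ge1$, a rate $2^{-s-1}<R<1$, and $\varepsilon>0$. For all large $m$, there are a GRS code of length $N=\Theta(2^m)$ and rate $R+o(1)$, and a set of at most*
$$(1+\varepsilon)\frac{N-K}{1-2^{-s-1}}$$
*symbols, with the following property. In any basis, erasing the first $st+1$ bits of these symbols gives $\Delta=\Omega((\log N)^t)$.*

*Proof.* Choose $\kappa\in(2^{-s-1},R)$ with $1/(1-\kappa)<(1+\varepsilon)/(1-2^{-s-1})$. Let $S$ be a binary subspace of $F$ of dimension $n=m-\lceil\log\frac1{1-R}\rceil$, and let $K_0=\lceil\kappa2^n\rceil$. Let $V$ be the binary span of $\beta_1,\dots,\beta_{st+1}$.

Consider the functions $S\to F$ given by multilinear polynomials of degree at most $t$ in the $n$ binary coordinates of $S$. They form an $F$-space of dimension $\sum_{i\le t}\binom ni$. The monomials $X^j$, with $j<2^n$ of binary weight at most $t$, belong to this space. They are independent on $S$ and their number equals the dimension, so they form a basis.

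The multilinear polynomials with coefficients in $V$ take values in $V$. They form a binary space of dimension at least $(st+1)\binom nt$.

An exponent $j\ge\kappa2^n$ either has a one among its top $s$ bits, or has two ones among its top $O(1)$ bits, because $\kappa>2^{-s-1}$. So at most $s\binom n{t-1}+O(n^{t-2})$ of the basis monomials have degree $K_0$ or more. Setting one coefficient to zero imposes $m$ binary conditions. Hence the polynomials of degree less than $K_0$ that map $S$ into $V$ have binary dimension at least
$$(st+1)\binom nt-ms\binom n{t-1}-O(m^{t-1})=\frac{m^t}{t!}-O(m^{t-1}).$$

Apply Lemma 6 with $r=2^n-K_0$ and $N=\lceil r/(1-R)\rceil$. For large $m$ we have $2^n\le N\le2^m$, and $|S|=(1+o(1))\,r/(1-\kappa)$, as required. ∎

For $t=2$, the list has size $N^{\Omega(\log N)}$ while $m=O(\log N)$, so no decoder can output it in polynomial time. With $s=1$, this shows that the constant 4 in Corollary 1 is optimal for $1/4<R<1/2$. In the same range, the constant $\frac43(t+1)$ in Theorem 1(b) is optimal for every $t\ge2$. For $s\ge2$ and $2^{-s-1}<R<2^{-s}$, Theorems 1 and 2 differ by the factor $1/(1-2^{-s-1})\le8/7$. Table I gives some values.

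**Table I.** Asymptotic bit-level radius, divided by $N$.

| Rate | ASD [1], [2] | Corollary 1 | Limit for GRS codes (Theorem 2) |
|---|---|---|---|
| 0.45 | 1.20 | 2.20 | 2.20 |
| 0.30 | 1.80 | 2.80 | 2.80 |
| 0.20 | 2.40 | 4.00 | 4.57 |
| 0.10 | 3.40 | 6.30 | 6.72 |

With $s=0$, Theorem 2 shows that the radius $2(N-K)$ of [1] is optimal for GRS codes of rate above $1/2$. This case is essentially the obstruction of [9]. The tree also tells us how fast the list grows past that radius.

For $0<\delta<1/2$, call a binary word *admissible* if each of its suffixes, read as a binary fraction, is less than $1-\delta$. Let $a_k$ count the admissible words of length $k$. Contiguous subwords of admissible words are admissible, so $a_{k+k'}\le a_ka_{k'}$. By Fekete's lemma, we may define
$$h(\delta)=\lim_{k\to\infty}\frac{\log a_k}{k}=\inf_k\frac{\log a_k}{k}.$$
Words with widely separated ones are admissible, and words with long runs of ones are not. Thus $0<h(\delta)<1$. For example, $\delta=1/4$ forbids exactly the block $11$, so $h(1/4)=\log\frac{1+\sqrt5}2\approx0.694$.

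**Theorem 3.** *Fix $0<\delta<1/2$, $C\ge1$ and $0<\varepsilon<1$.*

*(a) For every GRS code in a $\lceil C/\delta\rceil$-generic basis, every pattern with $e\le CN$ and $N-K\ge\delta\min(e,N)+\varepsilon N$ has $\Delta\le N^{h(\delta)+o(1)}$.*

*(b) Fix $R\in(1-\delta,1)$. There are arbitrarily long GRS codes of rate $R+o(1)$ for which, in every basis, some pattern with $e\le\min\{N,(1+\varepsilon)(N-K)/\delta\}$ has $\Delta=\Omega(N^{h(\delta)})$.*

*Proof.* (a) We may assume $e\geq1$. Put $n=\min(e,N)$ and $g=\lceil C/\delta\rceil$. Then $n_0\le n$, $r'\ge\delta n$, and $n_g\le Cn/g\le r'$.

Call position $i+1$ of a word $b$ of length $k$ bad if $0.b_{i+1}\cdots b_k\ge1-\delta$. By Lemma 3(a), component $i$ then vanishes on $A^b$. By Lemma 3(b) and (c), a surviving word has fewer than $g$ bad positions. Deleting them leaves at most $g$ admissible blocks, of total length at most $k$.

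There are $k^{O(1)}$ choices for the deleted positions and bits. For every fixed $\eta>0$ we have $a_j=O(2^{(h(\delta)+\eta)j})$. So at most $2^{(h(\delta)+o(1))k}$ words survive, and (5) applies.

(b) We use the usual count of cyclotomic cosets for BCH codes. Fix an integer $d\ge1$ such that $\kappa=1-\delta+2^{-d}$ satisfies $\kappa<R$ and $1-\kappa>\delta/(1+\varepsilon)$. Let $m=2n$ and $S=GF(2^n)$.

Append $d$ zeros to each admissible word of length $n-d$, and take all cyclic shifts. Read the results as a set $\Gamma$ of $n$-bit integers. A shift starting inside the admissible word has fractional value less than $1-\delta+2^{-d}$. A shift starting inside the appended zeros has value less than $1/2$. Thus $j<\kappa2^n$ for all $j\in\Gamma$.

The set $\Gamma$ is closed under doubling modulo $2^n-1$. Hence the functions $x^j$ on $S$, $j\in\Gamma$, span an $F$-space of dimension $|\Gamma|$ that is closed under entrywise squaring. Its reduced echelon basis is unique, so it is fixed by squaring and is therefore binary.

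Multiply this basis by $\beta_1$, and apply Lemma 6 with $K_0=\lceil\kappa2^n\rceil$ and $N=\lceil(2^n-K_0)/(1-R)\rceil$. Erasing the first bit of each symbol in $S$ gives $\Delta\ge|\Gamma|\ge2^{h(\delta)(n-d)}=\Omega(N^{h(\delta)})$. For large $n$, the number of erasures $e=2^n$ satisfies the stated bound. ∎

Suppose now that $R>1/2$ and $e/N>2(1-R)$ are fixed, and that the basis is sufficiently generic. Put $\delta=(N-K)/\min(e,N)$. By Theorem 3, the worst case exponent of $\Delta$ over GRS codes is exactly $h(\delta)$ whenever $h$ is continuous at $\delta$. Since $h$ is monotone, this excludes at most countably many values of $\delta$.

## IV. Performance Analysis of List Decoding of RS Coded Modulation

We next consider the coded modulation model of [1]. Here $u$ divides $m$, the bits of each symbol are sent in consecutive groups of $u$, and an erasure event removes one group. By [1, Theorem 3], ASD handles $(N-K+1)/(1-2^{-u})$ events when $R\ge2^{-u}+1/N$. In a generic basis, the exponent $u$ can be replaced by $\lceil u/2\rceil$.

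**Theorem 4.** *Fix $u\ge1$ and $0<\varepsilon<1$, and let $s=\lceil u/2\rceil$. In a $2s$-generic basis, every GRS code over $GF(2^m)$, of any rate, can be list decoded in time ${\rm poly}(N,m)$ from any pattern of at most*
$$\frac{N-K-\varepsilon N}{1-2^{-s}}$$
*erasure events. Conversely, for every fixed $2^{-s}<R<1$, there are GRS codes of length $\Theta(2^m)$ and rate $R+o(1)$ for which, in every basis, some pattern of at most $(1+\varepsilon)(N-K)/(1-2^{-s})$ events leaves a list of size $N^{\Omega(\log N)}$.*

*Proof.* Let $E$ be the number of events. Then $e=uE\le2uN$ and $n_0\le E$, so $(1-2^{-s})n_0\le r-\varepsilon N$. Since $2s\ge u$, a symbol of type greater than $2s$ contains at least two events. Therefore $n_{2s}\le E/2\le r-\varepsilon N$. Lemma 5 with $t=2$ gives $\Delta=O(\log N)$.

For the converse, apply Theorem 2 with $t=2$ and with $s-1$ in place of $s$. It erases the first $2s-1\le u$ bits of each chosen symbol, and one event per symbol covers these bits. ∎

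The gain holds for every $u\geq2$, including at high rates. For QPSK, the radius grows from $\frac43(N-K)$ to $2(N-K)$ events. For 16-QAM it grows from $\frac{16}{15}(N-K)$ to $\frac43(N-K)$, and for 64-QAM from $\frac{64}{63}(N-K)$ to $\frac87(N-K)$.

## V. Conclusion

In almost every basis, long RS codes over $GF(2^m)$ can be list decoded in polynomial time well beyond the ASD erasure radius. This holds for bit erasures at rates below $1/2$, and for nonbinary modulation at high rates too. The radius $4(N-K)$ for $1/4<R<1/2$, and the modulation radius for $R>2^{-\lceil u/2\rceil}$, are optimal for the class of GRS codes, although an individual code may do better. The degree of the polynomial bound grows quickly as $\varepsilon\to0$, and we claim no gain at short lengths such as $N=255$. The exact bit-level radius at rates below $1/4$ remains open.
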